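# Instability and Utility Loss in Networks Priced by Physical Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Universal Max-Weight policies UMW and UMW+ route and admit arbitrary traffic using one price per link. The price is the length of a precedence-relaxed virtual queue, and it evolves as a dual subgradient iterate. Sinha and Modiano conjectured that UMW remains throughput-optimal when physical queue lengths are used instead. We show that this fails at arbitrarily low load, and that no work-conserving packet scheduler repairs it. For every $\rho>0$, we construct an acyclic wired network with unit capacities and multicast traffic of load at most $\rho$ on which the policy is unstable under every such scheduler. Physical prices also fail for classical dual congestion control. With single-path unicast traffic, a suitable initial backlog leads to the permanent loss of all but an arbitrarily small fraction of the optimal utility, for every work-conserving scheduler and every sufficiently small step size. Finally, we show that physical prices are stabilizing below load $1/\ell$ when routes have at most $\ell$ links.

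## I. Introduction

Much of network control treats queue lengths as prices. A link reports its backlog, a source adds up the reports along a route, and the total determines where and how much it sends. In the optimization theory of congestion control [3], [4], [5], this is justified by assuming that every link of a route sees the source's traffic at once. In a real network, a packet reaches a link only after crossing the preceding ones.

Sinha and Modiano turned this assumption into a design principle. Their Universal Max-Weight (UMW) policy [2] maintains virtual queues that obey it, and is throughput-optimal for any mix of unicast, broadcast, multicast and anycast traffic. The extension UMW+ [1] solves the Network Utility Maximization (NUM) problem, and its virtual queues coincide with the dual subgradient iterates. The method remains in active use [8].

The virtual network requires every routing decision to be reported to the links concerned. Backpressure [6] works with physical queues, but needs one per commodity, and its multicast version needs one per subset of destinations [7]. It is therefore natural to ask whether the single physical queue of a link can serve as its price. In [2, Sec. VI] this variant is proposed as a heuristic and, on the evidence of simulations, conjectured to be throughput-optimal.

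Several earlier results show that physical queues can mislead a controller. Max-Weight link activation can be unstable in multi-hop networks [9], [10]. Those examples cast doubt on the wireless form of the conjecture, but they depend on interference, which a wired network does not have. Closest to our second result, Andrews and Slivkins [11] showed that a TCP-like flow control can oscillate once queueing dynamics are modelled. Their construction chooses the priorities at some servers, and they left the all-FIFO case of their model open. Flows that reroute at every node on current delays can cycle forever [12]. Finally, the classical instability examples [13], including those at arbitrarily low load [14], [15], use particular schedulers on cyclic networks. With routes fixed in advance, acyclic networks are stable under every work-conserving scheduler [16].

These results leave open whether a good packet scheduler can make physical prices work in a wired network. Our contributions are as follows:

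- We disprove the conjecture of [2] on acyclic wired networks, at arbitrarily low load, and for all work-conserving schedulers simultaneously (Theorem 1).
- We show that dual congestion control with physical prices guarantees no positive fraction of the optimal utility. This holds for single-path unicast traffic and all work-conserving schedulers, and reducing the step size does not help (Theorem 2).
- We prove stability below load $1/\ell$ for routes of at most $\ell$ links (Theorem 3). Together with Theorem 1, this shows that the load guaranteed by physical prices is $\ell^{-\Theta(1)}$. Virtual prices guarantee every load below one.

Section II describes the model. Sections III and IV give the two constructions, Section V proves the positive result, and Section VI concludes. The longer proofs are in the Appendix. Our use of fluid limits follows the standard approach of [13], [18].

## II. System Model and Problem Formulation

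### A. System Model

*Network Model:* The network is a directed graph with link set $E$. Time is slotted, and link $e$ can send $c_e$ packets per slot. There is no interference, and links are always ON. Let $Q_e(t)$ be the number of packets waiting at $e$ at the start of slot $t$. Packets admitted or transmitted in slot $t$ join their next queues in slot $t+1$.

*Traffic Model:* Class $k$ has a source, a set of destinations, and a set $\mathcal T^k$ of routes. A route is a directed tree rooted at the source that contains the destinations and has only destinations as leaves. Packets are duplicated where their route branches. Unless stated otherwise, $\mathcal T^k$ contains all such trees.

### B. Admissible Policies

A *packet scheduler* chooses which waiting packets each link sends. It is *work-conserving* if link $e$ always sends $\min\{Q_e(t),c_e\}$ packets. Examples are FIFO, LIFO, and the ENTO rule of [1], [2]. We also allow centralized schedulers that know the future.

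Under *physical pricing*, a class-$k$ packet entering in slot $t$ receives a route attaining
$$C^k(t)=\min_{T\in\mathcal T^k}\sum_{e\in T}Q_e(t),\tag{1}$$
with ties broken arbitrarily. This is the routing rule of UMW with $Q_e$ in place of the virtual queue.

### C. The Stability and NUM Problems

In the *stability problem*, arrivals are bounded and i.i.d. over slots, with means $\lambda_k$. The *load* is the least $\rho$ for which the rates $\lambda_k$ can be split over routes so that each link $e$ carries at most $\rho c_e$. The network is *rate stable* if $\sum_eQ_e(t)/t\to0$ almost surely. UMW is rate stable at every load below one [2].

In the *NUM problem*, sources are infinitely backlogged, traffic is divisible, and class $k$ has an increasing, strictly concave utility $U_k$. In slot $t$ it admits
$$A^k(t)=\arg\max_{0\le x\le A_{\max}}\big(VU_k(x)-C^k(t)x\big),\tag{2}$$
where $A_{\max}=\sum_ec_e$, as suggested in [1]. This is the dual algorithm of [4] with step size $1/V$ and with prices read from the buffers. Let $U^*$ be the optimal total utility of long-run delivery rates. With virtual prices, (2) achieves $U^*-O(1/V)$ [1].

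## III. Instability at Arbitrarily Low Load

> **Theorem 1.** For every $\rho\in(0,1)$ there is an acyclic network with unit capacities, and unicast and multicast traffic of load at most $\rho$, with the following property. Under physical pricing and any work-conserving scheduler, the initially empty network satisfies
> $$\liminf_{t\to\infty}\frac1t\sum_eQ_e(t)>0$$
> with positive probability. If scheduling and tie-breaking do not anticipate the future, then also $\sum_eQ_e(t)\to\infty$ almost surely. Every route has depth at most five and $O(\rho^{-6})$ links.

The construction exploits the fact that a link fed at exactly its capacity shows no queue. Packets stored behind one link can therefore keep many downstream links saturated while paying nothing for them. Any further traffic on those links accumulates. The resulting prices make it worthwhile to store a still larger batch elsewhere.

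### A. The Network

Let $M$ be a large integer, $L=341M$ and $n=341M^2$. There are four *banks* $B_i$, $i\in\mathbb Z_4$. Bank $B_i$ consists of blocks $B_{i,j}$, $j\in\mathbb Z_n$, of $L$ links each, and it has an *entry link* $a_i$. All these links have distinct endpoints. Every other link is called a *connector*. Connectors join the head of $a_i$ to the tail of every link of $B_i$.

We specify the main traffic classes by sets of links, called *options*.

1. The *pump* has Bernoulli arrivals of rate $1/M$. Its *even* option is $B_0\cup B_2$ and its *odd* option is $B_1\cup B_3$. Its source has a connector to the tail of every bank link.
2. For each $(i,j)$, the *feeder* $(i,j)$ has Bernoulli arrivals of rate $1/M^2$. Its even option is $B_{0,j}\cup B_{2,j}$ and its odd option is $B_{1,j}\cup B_{3,j}$. Its third option, called *detour $i$*, is
$$\{a_i\}\cup(B_i\setminus B_{i,j})\cup B_{i+1,j}\cup B_{i+1,j+1}.$$
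Its source has connectors to the tails of $a_i$ and of the links in $B_{0,j},\dots,B_{3,j}$ and $B_{i+1,j+1}$.

For each of these classes, and each way of picking one bank link from each of its options, we create a destination of the class. It has connectors from the heads of the picked links.

Rare *seed* classes start the process. Each link of $B_0$, $B_1$ and $B_2$ has a unicast class from its tail to its head, with batch size $3H$, $5H$ and $2H$ respectively. For $i=1,2$, a multicast class goes from the tail of $a_i$ to the heads of all links of $B_i$, with batch size $33MH$ and $198MH$ respectively. Each seed class has a unique route and receives its batch with probability $\nu$ per slot. We choose $H$ and $\nu$ last. All classes have independent arrivals.

The graph is acyclic, has depth five, and has $O(M^6)$ links. Sending the pump and the feeders on their even options shows that the load is at most $2/M$ when $\nu$ is small.

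The *price* of an option is the sum of its queues. Let $K$ be the number of connectors.

> **Lemma 1.** The route chosen for a pump or feeder packet contains an option whose price is within $K$ of the cheapest option of its class. Every other link of that route has queue at most $K$.

*Proof.* A connector receives at most one packet per slot, so it holds at most one. Every option extends to a route by adding connectors. The chosen route therefore costs at most the least option price plus $K$.

If a route missed a bank link from every option, it would not reach the destination associated with those links. So it contains all bank links of some option. For a detour it also contains $a_i$, which is the only way to reach $B_i\setminus B_{i,j}$. Both claims follow. ∎

Fix one such option for each packet, and say that the packet *uses* it. Its copies on other bank or entry links are *surplus*. Packets that use a detour, and multicast seed packets, are *carriers*. A non-carrier joins an entry link only when that link holds at most $K$ packets. Hence an entry link never holds more than $K+n$ non-carriers.

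### B. A Growing Oscillation

We first describe the intended trajectory informally, measuring time in units of $M$ slots. Suppose that the links of $B_0,B_1,B_2,B_3$ hold $h,\ p,\ p-h,\ 0$ packets each. Suppose also that $a_0$ and $a_3$ are empty, and that $a_1$ and $a_2$ hold enough carriers for times $u$ and $v$.

Bank $B_0$ drains almost at once, so the even options become cheaper than the odd ones. The pump needs time $h$ to raise the saturated bank $B_2$ to level $p$. Meanwhile no odd option is used, so $B_3$ can be saturated at zero price, and its feeders store carriers in $a_3$ at $341$ packets per slot.

Afterwards the pump balances its options, and $B_1,B_2,B_3$ rise at rates $\frac13,\frac23,\frac13$. When $a_1$ empties, the original situation recurs with indices shifted by one. The vector $z=(p,h,u,v)$ has become
$$Fz=\Big(p+\tfrac23(u-h),\ \ p+\tfrac13(u-h),\ \ v-u,\ \ 341h-u\Big).\tag{3}$$
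For $z^*=(5,3,33,198)$ we have $Fz^*=5z^*$.

> **Lemma 2.** There is a compact neighborhood $\mathcal Z$ of $z^*$ in the hyperplane $p=5$, within $0.1$ of $z^*$ in each coordinate, that the map $z\mapsto5Fz/(Fz)_1$ sends into its interior.

*Proof.* The characteristic polynomial of $F$ is
$$\tfrac13(r-5)(3r^3+16r^2+82r+68).$$
The cubic is strictly increasing and changes sign in $(-1,-0.95)$. Its two complex roots therefore have squared modulus less than $68/(3\cdot0.95)<25$. Thus the derivative of the normalized map at its fixed point $z^*$ has spectral radius below one. Take for $\mathcal Z$ a small ball in a norm in which that derivative is a contraction. ∎

Put $\varepsilon=M^{-1/2}$, and let $\bar Q_i$ be the average queue in $B_i$.

**Definition 1.** Set $z=(p,h,u,v)=(\bar Q_1,\bar Q_0,Q_{a_1}/M,Q_{a_2}/M)$. The network is in *phase $0$ with height $p>0$* if $5z/p\in\mathcal Z$ and each of the following is at most $\varepsilon p$:

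- the imbalance $|\bar Q_0+\bar Q_2-\bar Q_1|$;
- the queues of $a_0$, $a_3$ and each link of $B_3$;
- the difference between any two queues of one bank;
- the number of packets of any one feeder in an entry link.

*Phase $i$* is defined by adding $i$ to all indices.

> **Lemma 3.** For every sufficiently large $M$ there are $\xi>0$ and $p_0$, independent of $H$ and $\nu$, with the following property. Suppose the network, started empty, is in phase $i$ with height $p\ge p_0$. Suppose that, over every initial segment of the next $7Mp$ slots, the arrivals of the pump and of each feeder are within $\xi p$ of their means, and each seed class receives at most $\xi p$ packets. Then, under any work-conserving scheduler, the network reaches phase $i+1$ with height at least $4p$ within these slots. Until then its total backlog is at least $p$.

*Proof.* See Appendix A. ∎

### C. Proof of Theorem 1

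Fix $M\ge2/\rho$ large enough for Lemma 3, and put $\xi'=\xi/(22M)$. Consider the following event. In slot $0$, every seed class receives its batch and nothing else arrives. Then, for every $t$, in the next $t$ slots the arrivals of the pump and of each feeder are within $\xi'(H+t)$ of their means, and each seed class receives at most $\xi'(H+t)$ packets.

By the strong law, the conditions on the pump and feeders have positive probability for some $H\ge p_0$. Now take $\nu$ so small that the load is at most $2/M$ and every seed rate is below $\xi'$. A random walk with negative drift has positive probability of never exceeding its starting point, so the seed conditions also have positive probability. By independence, so does the whole event.

On this event the network is in phase $0$ at slot $1$, with $z=Hz^*$. Suppose that successive applications of Lemma 3 have led to a phase of height $p$. Heights grow at least fourfold, so at most $7Mp/3$ slots have elapsed, and the next window ends by slot $10Mp$. Deviations in that window are at most $2\xi'(H+10Mp)\le\xi p$. Lemma 3 therefore applies again. By induction, the backlog is at least $t/(10M)$ for all $t\ge1$.

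For the second claim, fix $y$. From any state with backlog at most $y$, a run of $y|E|$ slots without arrivals empties the network. The conditional probability that the backlog diverges is thus bounded below on such states. By Lévy's zero–one law, they are almost surely visited only finitely often. ∎

## IV. Utility Loss with Unicast Traffic

We now turn to the classical setting of [3], [4], in which every class is unicast and has one prescribed path.

> **Theorem 2.** For every $\gamma>0$ there are a network, single-path unicast classes with increasing, strictly concave utilities, and a constant $V_0$ with the following property. For every $V\ge V_0$ there is an initial backlog of $O(V)$ packets from which rule (2) achieves long-run utility at most $\gamma U^*$, under every work-conserving scheduler.

A finite initial backlog has no effect on the long-run utility of UMW+. With physical prices, it starts a wave that circulates forever and shuts out the most valuable class.

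### A. The Network

Let $b\ge\max\{440,120/\gamma\}$ be an integer. There are $60b$ *stages*, arranged in a ring. A stage has $20$ *branches* and one *exit link*. A branch has $4b$ *access links*, one *trunk* and one *throttle*. Trunks have capacity $b$, and the other links have capacity one.

Each access link of stage $i$ has its own *light* class, with path
$$\text{access link}\to\text{trunk}\to\text{throttle}\to\text{all 20 trunks of stage }i-1\to\text{exit of stage }i.$$
The first trunk and the throttle are those of its own branch. The $20$ trunks of stage $i-1$ are crossed in a fixed order. One *heavy* class crosses all exit links. To realize these sequences as simple paths, join consecutive links by connectors of capacity $b$. No packet is ever held back at a connector.

Light classes have utility $U$, and the heavy class has utility $b^2U$. Here $U(0)=0$, and $U'$ is piecewise linear through the points
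$$(0,1),\qquad\Big(\frac1{40b},\,1-2\eta\Big),\qquad(A_{\max},\,1-2\eta-\eta^2).$$
Beyond $A_{\max}$, let $U'$ be positive and strictly decreasing. We take $\eta$ small in terms of $b$, and then $V$ large. Put
$$\theta=(1-2\eta)V,\qquad\delta=\eta V/b.$$
In this section and Appendix B, $O(1)$ denotes a bound depending only on $b$. All other implied constants are absolute.

By (2), a light class whose path has price $C$ admits
$$\begin{cases}0&\text{if }C\ge V,\\ \text{at most }1/(40b)&\text{if }C\ge\theta,\\ \text{at least }1/(80b)&\text{if }C\le(1-\eta)V,\\ A_{\max}&\text{if }C\le\theta-\eta^2V.\end{cases}\tag{4}$$
In the last case its price cannot decrease. Our initial prices will be at least $\theta-20$, so at all times
$$C\ge\theta-\eta^2V-O(1).\tag{5}$$

### B. A Circulating Wave

A stage normally keeps about $V$ packets at its exit. When the trunks of its predecessor fill, it stops admitting and its exit empties. Those $20$ trunks then drain together, faster than the stage's own trunks and throttles can fill. Each of its $80b$ classes makes up the difference by storing $\Theta(V)$ packets at its access link. This burst fills the stage's trunks, which repeats the process at the next stage.

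Let $N_i$ be the amount of stage-$i$ light traffic in the network. A link is *clear* if it holds no packet for more than one slot. A stage is *calm* if all its classes have price at least $\theta$.

By (4), a calm stage admits at most $2$ packets per slot in total. Its successor's throttles release at most $20$. Hence the access links, trunks and throttles of a calm stage, once drained, stay clear. A stage is *resting* if it is calm, these links are clear, and
$$(1-1.5\eta)V-1\le N_i\le V+O(1).$$

**Definition 2.** Stage $i$ *fires* at slot $t$ if the following hold.

1. Its access links, trunks and throttles are clear, $N_i\le\delta$, and all its prices are $\theta+O(1)$.
2. Stage $i-1$ has empty access links and admits nothing for the next $5V$ slots, and its trunk queues differ by at most $V/1000$.

The next two lemmas hold as long as the heavy class has admitted nothing.

> **Lemma 4.** Suppose stage $i$ fires at $t_0$ and stage $i+1$ is resting. Then:
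>
> (a) Stage $i+1$ stays calm until it fires, at a slot in $[t_0+2V,\,t_0+5V]$.
>
> (b) The trunks of stage $i-1$ are clear by $t_0+V$.
>
> (c) Stage $i$ admits at most $88bV$ packets and then nothing until $t_0+2bV$. Its access links are empty by $t_0+2V$.
>
> (d) While stage $i-1$ stays calm, the exit of stage $i$ holds at least $19t-2V$ packets at slot $t_0+t$, for $t\le2bV$.

*Proof.* See Appendix B. ∎

> **Lemma 5.** Consider an interval during which the trunks of stage $i-1$ are clear. If stage $i$ is resting, it stays resting. If instead it has empty access links, clear trunks, $N_i\le90bV$ and at least $2V$ packets at its exit, it stays calm and is resting within $100bV$ slots.

*Proof.* In the second case, the exit receives at least one packet per slot, after an $O(1)$ delay, as long as some throttle is backlogged. Its queue thus stays above $V$ until the throttles drain. Nothing is admitted, and $N_i$ falls at rate one until it is $V+O(1)$.

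From then on, and in the first case, every price of the stage is $N_i+O(1)$ as long as the stage is calm. If $N_i\le(1-1.5\eta)V$, then by (4) the stage admits at least one packet per slot, so $N_i$ does not decrease. The prices therefore stay above $\theta$. Admissions stop at price $V$, which gives the upper bound on $N_i$. ∎

### C. Proof of Theorem 2

The initial backlog consists of light packets, each in its own stage. Put $\theta/20-1$ packets in each trunk of stage $0$. Put $10bV$ packets at the exits of the $b$ stages $0,-1,\dots,-b+1$. Leave the exit of stage $1$ empty, and put $V$ packets at every other exit. Then stage $1$ fires at $t_1=0$, and stages $2,\dots,59b$ are resting.

We show by induction on time that the heavy class admits nothing and that the stages fire in cyclic order, at slots satisfying $2V\le t_{i+1}-t_i\le5V$.

By Lemma 4, stage $i$ satisfies the second hypothesis of Lemma 5 at slot $t_{i+1}+V$. The trunks of its predecessor stay clear until the predecessor fires again, by Lemma 5 and Lemma 4(a) applied to that stage. This takes at least $2V(60b-2)-V>100bV$ further slots. So stage $i$ is resting when its predecessor fires, and Lemma 4 applies again. In the first round, the stages that start with $10bV$ packets are likewise resting in time, and the initially resting stages stay so.

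It remains to check the price of the heavy class. For $t\le2bV$, the $b$ initially loaded exits hold at least $8b^2V$ packets in total. For $t>2bV$, at least $b/5-1$ stages have fired in $[t-2bV,\,t-bV]$. By Lemma 4(d), each has at least $18bV$ packets at its exit. In both cases the price exceeds $b^2V$, so the heavy class admits nothing. This completes the induction.

The light classes of a stage deliver at total rate at most one, and $U(r)\le r$. The achieved utility is therefore at most $60b$. Serving only the heavy class, at rate one, shows that $U^*\ge b^2U(1)\ge b^2/2$. The ratio is at most $120/b\le\gamma$. ∎

## V. Stability with Small Routes

The routes in Theorem 1 grow as the load decreases. This is unavoidable. The following bound is analogous to the path-length bound of [17] for routes fixed in advance.

> **Theorem 3.** If every route has at most $\ell$ links and the load is $\rho<1/\ell$, then physical pricing is rate stable under every work-conserving scheduler.

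*Proof.* Let $W(t)$ be the number of transmissions still needed by the packets present, so that $\sum_eQ_e\le W\le\ell\sum_eQ_e$. Fix a sample path on which the arrivals obey the strong law. Every sequence $T\to\infty$ has a subsequence along which $W(Ts)/T$ and $Q_e(Ts)/T$ converge locally uniformly to Lipschitz functions $w(s)$ and $q_e(s)$, with $w(0)=0$.

Let $s>0$ be a point where these functions are differentiable and $w(s)>0$. Put $B=\{e:q_e(s)>0\}$ and $c(B)=\sum_{e\in B}c_e>0$. For $e\notin B$ we have $q_e(s+r)=o(r)$.

Call a class *free* if it has a route avoiding $B$. For small $r$, packets of free classes admitted during $[s,s+r]$ avoid $B$, by (1). They therefore contribute $o(r)$ to $w(s+r)$.

Every route of the remaining classes meets $B$, so their total arrival rate is at most $\rho c(B)$. They add at most $\ell\rho c(B)r$ to $w$. Meanwhile the links of $B$ make $c(B)r$ transmissions, none for the newly admitted free packets. Hence
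$$w'(s)\le-(1-\ell\rho)c(B)<0.$$
It follows that $w\equiv0$, and so $W(T)/T\to0$. ∎

## VI. Conclusion

The optimality of UMW and UMW+ does not survive when physical queues replace the virtual ones. With physical prices, no work-conserving scheduler guarantees any fixed fraction of either the capacity region or the optimal utility.

Some questions remain. Theorem 1 uses multicast, and we do not settle the stability conjecture for purely unicast wired networks. Theorem 2 uses a prepared backlog, unequal capacities and nearly linear utilities, so it does not cover proportional fairness with delay as the price. Finally, Theorems 1 and 3 place the guaranteed load between $1/\ell$ and $O(\ell^{-1/6})$, and the exact exponent is open.

## VII. Appendix

### A. Proof of Lemma 3

Fix a large $M$ and suppose the lemma fails. Then there is a sequence of counterexamples with $p\to\infty$ and $\xi\to0$. Relabel the banks so that each starts in phase $0$. Measure packets in units of $p/5$ and time $\tau$ in units of $Mp/5$ slots.

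Queues and cumulative counts change by bounded amounts per slot, apart from seed arrivals, whose scaled total vanishes. Along a subsequence they converge uniformly on $[0,35]$ to Lipschitz functions, with initial vector $z=(5,h,u,v)\in\mathcal Z$. We show that at time $u$ the limit satisfies the conclusion with strict margins, which is a contradiction. All implied constants below are independent of $M$. Note that $1/M=\varepsilon^2$.

**The limit dynamics.** Links have speed $M$, the pump has rate $1$, and each feeder has rate $1/M$. The feeders of one bank have total rate $n/M=L$.

Write $q_e$ for the queue of a bank link, $x_i$ for its average over $B_i$, and $s_i$ for the queue of $a_i$. Let $P_i$ be the cumulative pump traffic on the option containing $B_i$. Thus $P_0=P_2$, $P_1=P_3$ and $P_0+P_1=\tau$. Let $C_i$ count the carriers sent by $a_i$.

By Lemma 1, a class does not use an option while another is strictly cheaper. Non-carriers contribute nothing to $s_i$. Hence $s_i$ changes only through detour traffic and $C_i$, where $C_i'\le M$, with equality when $s_i>0$.

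A surplus copy is assigned only to a link with queue at most $K$. It reaches that link within a bounded time, unless it waits at an entry link. There it is either one of boundedly many non-carriers, or a carrier of feeder $(i,j)$ heading for its own block $B_{i,j}$. Apart from this last case, surplus traffic reaches a link only while its limit queue is zero.

For $e\in B_{i,j}$ we can therefore write
$$q_e(\tau)=q_e(0)+P_i(\tau)+C_i(\tau)-M\tau+\Delta_e^+(\tau)-\Delta_e^-(\tau)+Y_e(\tau).\tag{6}$$
Here $\Delta_e^-$ counts the carriers of feeder $(i,j)$ sent by $a_i$. The term $\Delta_e^+$ counts all arrivals at $e$ from the five feeders whose sources have connectors to $e$. The term $Y_e$ collects idle capacity and the remaining surplus. It is nondecreasing and increases only when $q_e=0$. By Definition 1,
$$\Delta_e^\pm\le5\varepsilon+O(\varepsilon^2).$$

Apply (6) from the last zero of $q_e$ before $\tau$, or from time $0$ if there is none. For $e,f\in B_i$ this gives
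$$q_e-q_f\le5\varepsilon+\Delta_e^++\Delta_f^-\le16\varepsilon,\tag{7}$$
$$q_e(\tau)\le q_e(0)+P_i(\tau)+O(\varepsilon).\tag{8}$$
By (8), all bank queues are below $50$, so a feeder's even and odd options cost at most $100L$. By (7), detour $i$ costs at least $(n-1)L(x_i-16\varepsilon)$. Since $(n-1)\varepsilon>100$,
$$\text{detour }i\text{ is unused whenever }x_i\ge17\varepsilon.\tag{9}$$

**Step 1: banks $0$, $1$ and $2$.** The links $a_1$ and $a_2$ are busy on $[0,u)$. By (6) and (8),
$$x_1=5+P_1+O(\varepsilon),\qquad x_2=5-h+P_0+O(\varepsilon).\tag{10}$$
By (9), detours $1$ and $2$ are unused. Thus $s_1=M(u-\tau)$ and $s_2=M(v-\tau)$.

By (8) and (10), $x_3\le x_1-5+O(\varepsilon)$. A feeder's odd option therefore costs at most $L(2x_1-5+O(\varepsilon))$, while detour $0$ costs at least $L(2x_1-O(\varepsilon))$. So detour $0$ is unused on $[0,u]$, and $C_0\le5\varepsilon$. Equation (6) gives
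$$x_0(\tau)=(h-M\tau)^++O(\varepsilon).\tag{11}$$
Once $a_0$ is empty, a nonempty link of $B_0$ has input rate at most $1+5/M$. Hence $a_0$ and all of $B_0$ are empty on $[4/M,u]$.

**Step 2: storing carriers in $a_3$.** Put $\tau_1=1/(2M)$. On $[0,\tau_1]$ we have $x_0\ge2.4-O(\varepsilon)$ and $x_2\le2.1+O(\varepsilon)$. Detour $3$ costs at least $L(2x_0-O(\varepsilon))$, and a feeder's even option costs at most $L(x_0+x_2+O(\varepsilon))$. So detour $3$ is unused on this interval. The $O(\varepsilon)$ initial contents of $a_3$ and of the links of $B_3$ drain completely by $\tau_1$.

By (10) and (11),
$$x_0+x_2\le5-h+\tau+(h-M\tau)^++O(\varepsilon),\qquad x_1\ge5-O(\varepsilon).$$
Let $\tau_2=h-c\varepsilon$, where $c$ is a sufficiently large constant. By (7), the even option of every class is strictly cheaper than its odd option on $[\tau_1,\tau_2]$. Thus $P_1(\tau_2)\le\tau_1$.

On this interval the odd options and detour $2$ are unused. A nonempty link of $B_3$ can then receive traffic only from $a_3$, at rate at most $M$. So all queues of $B_3$ remain *exactly zero* on $[\tau_1,\tau_2]$.

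On $[4/M,\tau_2]$, detour $3$ consequently costs just $s_3\le L\tau$. A feeder's even option costs at least $L(5-h+\tau-O(\varepsilon))$, which is larger. Hence all feeders $(3,j)$ use the detour throughout this interval, at total rate $341M$. In particular, $a_3$ is busy from time $4/M$ until after time $u$.

**Step 3: balanced growth.** On $[\tau_2,u]$, equations (6) and (8) now give $x_3=P_1+O(\varepsilon)$. The difference $d=x_1+x_3-x_0-x_2$ therefore satisfies
$$d=g+O(\varepsilon),\qquad\text{where }g=3P_1-(\tau-h).$$
The pump uses its even option when $d>0$ and its odd option when $d<0$. So $g$ has slope $-1$ above, and slope $2$ below, a band of width $O(\varepsilon)$ around zero. Since $g(\tau_2)=O(\varepsilon)$,
$$P_1(\tau)=\tfrac13(\tau-h)+O(\varepsilon)\qquad\text{on }[\tau_2,u].\tag{12}$$
By (9), detour $3$ is unused after time $h+O(\varepsilon)$. Its total traffic is thus $341M(h+O(\varepsilon))$, and
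$$s_3(u)/M=341h-u+O(\varepsilon).\tag{13}$$

On $[4,u)$, all links of $B_1,B_2,B_3$ and their entry links are nonempty. Every carrier reaches at least $n-1$ of the $n$ blocks of its bank. Averaging over a bank gives $x_i'=P_i'+O(1/M)$ for $i=1,2,3$. Hence $d'=-1+O(1/M)$ when $d>0$, and $d'=2+O(1/M)$ when $d<0$. As $d(4)=O(\varepsilon)$, we obtain $d(u)=0$.

**Step 4: the new phase.** By (10), (12) and (13), the vector of phase $1$ at time $u$ is
$$(x_2,\ x_1,\ s_2/M,\ s_3/M)=Fz+O(\varepsilon).$$
Its height exceeds $24$. By Lemma 2, its normalization lies in the interior of $\mathcal Z$ when $M$ is large.

The new tolerance in Definition 1 exceeds $24\varepsilon$. The imbalance $d(u)$ is zero, and $a_1$, $a_0$ and $B_0$ are empty. Queues within a bank differ by at most $16\varepsilon$. Each feeder has at most $5\varepsilon+O(\varepsilon^2)$ in an entry link. Finally, $s_2>5$ throughout $[0,u]$. Every required condition holds with a strict margin. ∎

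### B. Proof of Lemma 4

Set $t_0=0$.

**Step 1: the access links fill.** The trunks of stage $i-1$ hold $\theta-O(\delta)$ packets in total, so each holds at least $0.045V$. All of them are busy for $t\le V/(25b)$, and together they send $20bt$ packets.

Their only input is stage-$i$ traffic. At most $\delta+20t$ such packets have passed the throttles by slot $t$, and each enters each of these trunks, and the exit, at most once. A trunk and throttle of stage $i$ together gain at most $4bt$ packets from their access links and $20t+O(1)$ from stage $i+1$.

The price of a stage-$i$ class, excluding its access link, is therefore at most
$$\theta-20bt+21(\delta+20t)+4bt+20t+O(1)\le\theta+22\delta-15bt,$$
since $b\ge440$. By (5), and since $\eta^2V+O(1)\le\delta$, its access link holds at least $15bt-23\delta$ packets. At $t=V/(25b)$ this exceeds $0.56V$. Thus every access link of stage $i$ is busy on $[2\delta/b,\,0.56V]$.

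**Step 2: the successor is shut off.** For $t\le0.56V$, the trunks of stage $i$ hold at least $60b(t-3\delta/b)^+$ packets of stage $i$. While stage $i+1$ is calm, all but $O(1)$ of its own packets are in those trunks or at its exit. Also, $N_{i+1}$ falls by at most one per slot. Its prices are therefore at least
$$(1-1.5\eta)V-t+60b(t-3\delta/b)^+-O(1).$$
Since $\eta V=b\delta$, this always exceeds $\theta$, and it exceeds $V$ for $t\ge\delta/10$. So stage $i+1$ stays calm and stops admitting by slot $\delta/10$. Until it resumes, at most $\delta/4$ of its packets enter the trunks of stage $i$.

**Step 3: all branches receive nearly the same burst.** By Steps 1 and 2, each trunk of stage $i$ and its throttle together hold $(4b-1)t+O(\delta)$ packets for $t\le0.56V$. This holds for every scheduler, because only $O(\delta)$ packets of stage $i+1$ are involved. In particular, admissions stop by slot $V/(3b)$.

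Let $a(t)$ be the cumulative admission of one stage-$i$ class. Its access queue is $a(t)-t+O(\delta)$. Its price is therefore $a(t)+G(t)+O(\delta)$, where $G$ is the same for all classes of the stage. The price always obeys (5), and the class admits only at prices below $V$. Hence
$$a(t)=\max_{s\le t}\big(V-G(s)\big)+O(\eta V).$$
So every class admits $x+O(\eta V)$ packets, for a common $x$. Step 1 gives $x\ge0.55V$. An access queue never exceeds $V+O(1)$, so $x\le1.05V$.

The access links are empty by slot $2V$. Each trunk holds
$$4b\min\{t,x\}-bt+O(b\eta V)\tag{14}$$
packets until it drains. A trunk and its throttle together hold $4b\min\{t,x\}-t+O(b\eta V)$ packets, which exceeds $V$ on $[V/(3b),\,2bV]$. So admissions do not resume before slot $2bV$. This proves (c).

**Step 4: the successor fires.** By Step 2 and (14), stage $i+1$ admits nothing on $[\delta/10,\,2V]$. Its exit drains during this time, leaving $N_{i+1}\le\delta/4$.

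Let $t'\ge2V$ be the first slot at which one of its prices is below $V$. By (14), $t'\le4.5V$, and each trunk of stage $i$ then holds $V/20+O(b\eta V)$ packets. For $s\le\delta/4$, and as long as stage $i+1$ is calm, its prices at slot $t'+s$ are at most
$$V-20bs+21(\delta/4+2s)+O(1).$$
At $s=\delta/4$ this is below $V-2b\delta=\theta$. So some price first drops below $\theta$ by slot $t'+\delta/4\le5V$.

At that slot, $N_{i+1}\le3\delta/4+O(1)\le\delta$. The access links, trunks and throttles of stage $i+1$ are clear, so all its prices are $\theta+O(1)$. The trunks of stage $i$ differ by $O(b\eta V)\le V/1000$. Together with (c), this shows that stage $i+1$ fires, and proves (a).

**Step 5: the exit fills.** Count the transmissions still to be made by the trunks of stage $i-1$, for packets that are in those trunks or have passed the throttles of stage $i$. The count starts below $V+20\delta+O(1)$. While stage $i-1$ is calm, it gains at most $402$ per slot. It loses at least $b\ge440$ per slot whenever one of these trunks is backlogged.

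The count therefore never exceeds $V+20\delta+O(1)$, and it falls to $O(1)$ within $V/2$ slots. The trunks then clear in order within $O(1)$ further slots, which proves (b).

By Step 3, the $20$ throttles of stage $i$ send $20t-O(\delta)$ packets by slot $t\le2bV$. At most $V+O(\delta)$ of these are held in the trunks of stage $i-1$, and the exit has sent at most $t$. This proves (d). ∎
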